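Claude

*Autonomous unpublished manuscript*

Article

# Recovery of Interaction Effects among Dependent and Collinear Gaussian Functional Covariates in a Nonparametric Concurrent Regression Model

**Abstract:** Interaction effects among functional covariates can be defined by the analysis of variance (ANOVA) decomposition of a tensor product of Gaussian reproducing kernel Hilbert spaces. We ask whether data determine these effects when the covariates are dependent, and how fast. The regression function is assumed to lie in that space, and the covariates are jointly Gaussian with a law that does not change over time. The highest-order interaction is identifiable unless one centered covariate is the image of the others under a Schatten 4-class operator. It is thus identifiable even when all covariates are copies of one infinite-dimensional curve. Suppose that the covariance eigenvalues of each covariate are of order $k^{-a}$, $a>1$, and that the covariate law is known. Then, for arbitrary cross-covariances and almost every choice of measurement units, the minimax squared error of every component is $n^{-1/(2a)+o(1)}$. For covariates with aligned principal components and unequal power decays, we find the exact exponent of the highest-order interaction. The estimator is a polynomial in truncated Lévy Laplacians, constructed with Dyson's lemma from Diophantine approximation.

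**Keywords:** concurvity; Dyson's lemma; Lévy Laplacian; minimax rate; reproducing kernel Hilbert space

## 1. Introduction

Curves recorded on one subject are seldom independent. In the stroke rehabilitation study analyzed by Pan et al. [1], three movement curves are recorded from the same patient at each visit, and an interaction between two of them is reported. The analysis uses the nonparametric concurrent regression model (NCRM)

$$y_i(t)=f(t,\boldsymbol x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n, \tag{1}$$

where $\boldsymbol x_i(t,\cdot)$ consists of $q$ curves. Each curve is given a Gaussian reproducing kernel Hilbert space (RKHS). That space contains no nonzero constant, so a tensor product yields a smoothing spline ANOVA decomposition of $f$. The decomposition is unique on the whole product of curve spaces. The data, however, lie only on the support of the covariates. This raises the question studied here: can the interaction be recovered when the curves are dependent, or even collinear?

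For vector covariates, exact collinearity is fatal. If $x_2=x_1$, the interaction kernel is a Gaussian kernel of smaller width, and its RKHS contains that of the main effects ([2], Section 4.4). This is an instance of concurvity [3], and the theory of ANOVA components is built on assumptions that exclude it. Stone [4] uses a density bounded above and below, and Bach [5] uses an invertible correlation operator. Recently, Cho and Liu [6] obtained componentwise rates for independent uniform covariates, and Ferrere et al. [7] obtained minimax rates for dependent inputs with a joint density. Kuskova et al. [8] showed, for three scalar Gaussian covariates, that interaction order stays identifiable until a correlation reaches one, where it is lost. For functional covariates, Zhai et al. [9] and Wang et al. [10] developed the Gaussian kernel models on which [1] is based. The convergence theorem of [1] concerns prediction risk and does not separate the components.

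We show that functional covariates behave differently. Throughout, $f$ belongs to the model space and the covariates have a time-invariant Gaussian law. Theorem 1 characterizes identifiability. Theorem 2 shows that, when all covariates have eigenvalues of order $k^{-a}$, dependence has no effect on the minimax exponent, for almost every choice of units. Theorem 3 gives the exact exponent of the highest-order interaction for aligned covariates of unequal smoothness, with no exceptional units. Theorem 4 shows that, whenever these exponents are positive, the $L_1$ estimator of [1] also converges componentwise at a polynomial rate. We know of no earlier minimax rate for an interaction between exactly collinear covariates.

Several ideas are borrowed. Singularity of Gaussian measures is known to explain perfect classification of functional data [11]; we apply it to the spectral measures of the kernels. The Lévy Laplacian, and the use of Fourier transforms of measures as its eigenfunctions, are classical [12]. The telescoping form of our estimator comes from multilevel Monte Carlo [13]. The main difficulty is to separate $2^q$ components as cheaply as two, when their approximate eigenvalues vary arbitrarily from one scale to the next. We solve it with Dyson's lemma, in the form proved by Esnault and Viehweg [14].

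Section 2 sets up the model, and Section 3 treats identification and constructs the estimator. Section 4 states the rates, Section 5 gives examples, and Section 6 concludes. Cited tools and the remaining proofs are in the appendices.

## 2. Nonparametric Concurrent Regression Model

Let $\mathcal X=L^2[0,1]^q$ and $[q]=\{1,\dots,q\}$. For $S\subset[q]$, let $\pi_S$ project $\mathcal X$ onto the covariates in $S$, and let $\mathcal G_S$ be the RKHS of

$$\mathcal K_S(u,u')=\exp\{-\|\pi_S(u-u')\|^2/2\}.$$

Thus $\mathcal G_\emptyset$ consists of the constants. Let $\mathcal H^{(1)}$ be the second-order Sobolev space on $[0,1]$, normed as in [1]. The model space of [1] and its decomposition are

$$\mathcal H=\bigoplus_{S\subset[q]}\mathcal H^{(1)}\otimes\mathcal G_S,\qquad f=\sum_{S\subset[q]}f_S. \tag{2}$$

Here $f_S$ is the effect of the covariates in $S$, with its constant, linear and smooth time parts taken together. These components are not centered, so they differ from Hoeffding components.

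The pairs $(\boldsymbol x_i,\epsilon_i)$ are independent copies of a jointly measurable process. We assume $E(\epsilon_i\mid\boldsymbol x_i)=0$ and $E(\int\epsilon_i^2\,dt\mid\boldsymbol x_i)\le\sigma^2$, where $\sigma>0$. For every $t$, $\boldsymbol x_i(t,\cdot)$ has the same Gaussian law $\mu$ on $\mathcal X$. Dependence across times is unrestricted. The kernels are translation invariant, so we take $\mu$ centered.

For functions of $(t,u)$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dt\otimes\mu)$. We call $f_S$ *identifiable* if $f\in\mathcal H$ and $\|f\|=0$ imply $\|f_S\|=0$. Its minimax risk is

$$\mathcal R_n(S)=\inf_{\hat g}\ \sup\ E\|\hat g-f_S\|^2 .$$

The supremum is over $\|f\|_{\mathcal H}\le1$ and all data laws as above with the given $\mu$ and $\sigma$. The estimator may use $\mu$.

Write $\mu$ as the law of $B\xi$, where $\xi$ is a standard Gaussian sequence and $B:\ell^2\to\mathcal X$ is injective and Hilbert–Schmidt. (The sequence is finite if $\mu$ has finite rank.) The support $V$ of $\mu$ is the closure of the range of $B$. Put

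$$\Gamma_j=B^*\pi_jB,\qquad \Gamma_S=\sum_{j\in S}\Gamma_j,\qquad \Gamma=\Gamma_{[q]},\qquad \gamma_S=N(0,\Gamma_S).$$

The nonzero eigenvalues of $\Gamma_j$ are the covariance eigenvalues of the $j$th covariate. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The constants $c,C>0$ may change from line to line.

For $v,v'\in\ell^2$ we have $\mathcal K_S(Bv,Bv')=\int e^{i\langle z,v-v'\rangle}\gamma_S(dz)$. Hence the restrictions of $\mathcal G_S$ to the range of $B$ are exactly the real functions

$$g(Bv)=\int e^{i\langle z,v\rangle}\tilde g(z)\,\gamma_S(dz),\qquad\tilde g\in L^2(\gamma_S), \tag{3}$$

and one can take $\|\tilde g\|_{L^2(\gamma_S)}\le\|g\|_{\mathcal G_S}$. Let $\partial_k$ be the derivative in the direction $Be_k$. Apply (3) to translates of $f_S(t,\cdot)$, whose norms are at most $C\|f\|_{\mathcal H}$. For every polynomial $p$ in finitely many variables, this gives

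$$\sup_{t,u}|p(\partial)f_S(t,u)|\le C\|f\|_{\mathcal H}\,\|p(iz)\|_{L^2(\gamma_S)}. \tag{4}$$

## 3. Identification and Estimation

An operator is of *Schatten 4-class* if the fourth powers of its singular values are summable. We write $x_{-j}$ for all covariates except $x_j$.

**Theorem 1.** *(a) The component $f_S$ is identifiable if and only if $\gamma_S$ and $\gamma_U$ are singular for every $U\ne S$.*

*(b) The component $f_{[q]}$ fails to be identifiable if and only if $x_j=Tx_{-j}$ almost surely, for some $j$ and some operator $T$ of Schatten 4-class.*

**Proof.** (a) If $\|f\|=0$, then $f(t,\cdot)$ vanishes on $V$ for every $t$, by continuity. Represent each $f_U(t,\cdot)$ as in (3). Uniqueness of Fourier transforms gives $\sum_U\tilde g_U\gamma_U=0$. If $\gamma_S$ is singular to all the other measures, then $\tilde g_S=0$, so $\|f_S\|=0$.

Conversely, suppose that $\gamma_S\wedge\gamma_U\ne0$. This measure is symmetric and has bounded densities with respect to both $\gamma_S$ and $\gamma_U$. Its Fourier transform is nonzero and is the restriction of an element of $\mathcal G_S$ and of an element of $\mathcal G_U$. Their difference violates identifiability.

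(b) Let $A_S$ be the compression of $\pi_S$ to $V$. The polar decomposition of $B$ identifies $V$ with $\ell^2$ and gives $\Gamma_U=\Gamma^{1/2}(I-A_{U^c})\Gamma^{1/2}$. Also $0\le A_j\le A_{U^c}$ for $j\notin U$. By (a) and the Feldman–Hájek theorem (Appendix A), identifiability therefore fails exactly when

$$A_j\text{ is Hilbert–Schmidt and }\|A_j\|_{\rm op}<1\quad\text{for some }j. \tag{5}$$

The norm condition says that $\pi_{-j}$ is bounded below on $V$. Equivalently, $\pi_j=T\pi_{-j}$ on $V$ for a bounded $T$. If $T$ is of Schatten 4-class, then so is $\pi_j|_V$. The converse holds when $T$ is taken to vanish on $(\pi_{-j}V)^\perp$. Finally, $A_j=(\pi_j|_V)^*(\pi_j|_V)$ is Hilbert–Schmidt exactly when $\pi_j|_V$ is of Schatten 4-class. ∎

To estimate $f_S$, we make this singularity quantitative. For a symmetric matrix $Q$ with finitely many nonzero entries, define

$$\mathcal L_Q=-\sum_{k,k'}Q_{kk'}\partial_k\partial_{k'}.$$

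In (3), this operator multiplies $\tilde g$ by $z^\top Qz$. Under $\gamma_U$, the multiplier has mean $\operatorname{tr}(Q\Gamma_U)$ and variance at most $2\|\Gamma^{1/2}Q\Gamma^{1/2}\|_2^2$. When $Q$ averages many coordinates, $\mathcal L_Q$ is a truncated Lévy Laplacian, and each $f_U$ is nearly an eigenfunction of it.

Fix $0<\theta<1/2$ and matrices $Q_\ell$, and put $\nu_{\ell,U}=\operatorname{tr}(Q_\ell\Gamma_U)$. We use two conditions.

- **(Q1)** For all large $\ell$, $\|\Gamma^{1/2}Q_\ell\Gamma^{1/2}\|_2^2\le C2^{-\theta\ell}$, $\|Q_\ell\|_2^2\le C2^{(1-\theta)\ell}$, and $|\nu_{\ell,U}|\le C$.
- **(Q2)** For $U\ne U'$, either $\nu_{\ell,U}=\nu_{\ell,U'}$ for all large $\ell$, or $|\nu_{\ell,U}-\nu_{\ell,U'}|\ge c\ell^{-2}$ for all large $\ell$. The second alternative holds when $U'=S$.

A Lagrange polynomial in one $\mathcal L_{Q_\ell}$ isolates $f_S$ approximately, but it raises the noise amplification to a power as large as $2^q-1$. We avoid this loss by using many scales at once.

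Given positive integers $m_1,\dots,m_N$, put $|\alpha|_m=\sum_b\alpha_b/m_b$. Let $\mathcal P$ be the span of the monomials with $|\alpha|_m\le1$. The *index* of a polynomial $F$ at a point $P$ is the least $|\alpha|_m$ with $\partial^\alpha F(P)\ne0$.

**Lemma 1.** *Let $K\ge2$ and $0<\rho<1$. There are integers $N,m_1,\dots,m_N,r$ with the following property. Let $P_1,\dots,P_K$ lie in a fixed bounded subset of $\mathbb R^N$, and suppose that $|P_{ib}-P_{i'b}|\ge\delta$ for all $b$ and all $i\ne i'$. Then there is a real $F\in\mathcal P$, with coefficients bounded by $C\delta^{-r}$, such that $F-\mathbf 1\{i=1\}$ has index at least $\rho$ at $P_i$ for every $i$.*

The point is that $\rho$ may be arbitrarily close to $1$, however large $K$ is. Let $\Pi_J$ project, for each $t$, onto the Hermite polynomials of degree at most $J$ in $\xi$.

**Lemma 2.** *Assume (Q1) and (Q2). For each $0<\rho<1$ there are differential operators $D_L$, defined for $L\ge L_0$, such that for all $f\in\mathcal H$ and $J\ge1$,*

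$$\sup|D_Lf-f_S|\le CL^C2^{-\rho\theta L/2}\|f\|_{\mathcal H},\qquad
\|\Pi_JD_Lf\|\le C(LJ)^C2^{(1-\theta)L/2}\|f\|. \tag{6}$$

Set $D_{L_0-1}=0$ and $\Delta_L=\Pi_J(D_L-D_{L-1}):\mathcal H\to L^2(dt\otimes\mu)$. Let $e_{L,k}$ be the left singular functions of $\Delta_L$, in decreasing order of singular value. By (6), there are $\eta_{L,k}\in L^2(dt\otimes\mu)$ with $\langle\Delta_Lf,e_{L,k}\rangle=\langle f,\eta_{L,k}\rangle$ for all $f\in\mathcal H$. The estimator is

$$\tilde f_S=\sum_{L=L_0}^{\lceil\log_2n\rceil}\ \sum_{k\le M_L}\Big\{\frac1n\sum_{i=1}^n\int_0^1y_i(t)\,\eta_{L,k}(t,\boldsymbol x_i(t,\cdot))\,dt\Big\}e_{L,k}, \tag{7}$$

with $J$ and $M_L$ chosen in Appendix B.

**Lemma 3.** *Let $0<\theta<1/2$, and suppose that linear operators satisfying (6) exist for every $0<\rho<1$. Then $\mathcal R_n(S)\le n^{-\theta+o(1)}$. Moreover, for every $0<\theta'<\theta$,*

$$\|f_S\|\le C\|f\|^{\theta'}\|f\|_{\mathcal H}^{1-\theta'}\qquad\text{for all }f\in\mathcal H. \tag{8}$$

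## 4. Statistical Properties

The first result makes no assumption on how the covariates depend on each other. Rescaling $x_j$ by $h_j^{1/2}$ amounts to changing its unit of measurement, or the width of its kernel.

**Theorem 2.** *Suppose that the covariance eigenvalues of each covariate are of exact order $k^{-a}$, where $a>1$. The cross-covariances are arbitrary.*

*(a) For Lebesgue-almost every $h\in(0,\infty)^q$, the design $(h_1^{1/2}x_1,\dots,h_q^{1/2}x_q)$ satisfies*

$$\mathcal R_n(S)=n^{-1/(2a)+o(1)}\qquad\text{for every }S\subset[q].$$

*(b) For every $h$, the highest-order interaction satisfies*

$$n^{-1/(2a)+o(1)}\le\mathcal R_n([q])\le n^{-1/\{1+(2^q-1)(2a-1)\}+o(1)}.$$

The exceptional set in (a) cannot be empty in general. If $x_1=x_2$ and $h_1=h_2$, the two main effects cannot be told apart.

When the covariates differ in smoothness, dependence does matter. Call a design *aligned* if

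$$x_j=\sum_{k\ge1}k^{-a_j/2}\,(r_j^\top\xi_k)\,\phi_{jk},\qquad j=1,\dots,q. \tag{9}$$

Here $a_j>1$, each $(\phi_{jk})_k$ is orthonormal, the $\xi_k$ are independent $N(0,I_p)$ vectors, and the nonzero vectors $r_j$ span $\mathbb R^p$. Any correlation matrix of the scores is allowed, including a singular one. Let $\beta_j\le a_j$ be the least $\beta$ such that $r_j\in\operatorname{span}\{r_i:a_i\le\beta\}$. Put

$$\theta_j=1-\frac{2a_j-1}{2\beta_j},\qquad\theta_*=\min_j\theta_j .$$

**Theorem 3.** *Under (9), $f_{[q]}$ is identifiable if and only if $\theta_*\ge0$. In that case,*

$$\mathcal R_n([q])=n^{-\theta_*+o(1)}.$$

The lower bounds in both theorems compare $f=0$ with a single alternative. The same exponents therefore govern testing: they give the smallest $\|f_S\|^2$ that can be distinguished consistently from $f_S=0$ over the unit ball.

Estimator (7) uses $\mu$, but the $L_1$ estimator of [1], which adapts the penalty of Lin and Zhang [15], does not. Let $\hat f$ minimize

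$$\frac1n\sum_{i=1}^n\int_0^1\{y_i(t)-g(t,\boldsymbol x_i(t,\cdot))\}^2dt+\lambda\,\Omega(g)$$

over $g\in\mathcal H$. Here $\Omega$ is the sum of the norms of all ANOVA components, with fixed positive weights.

**Theorem 4.** *Let $S$ and $\theta>0$ be such that Theorem 2 or 3 gives the upper bound $n^{-\theta+o(1)}$. If $f\in\mathcal H$, $\lambda\to0$ and $n\lambda^2\to\infty$, then $\|\hat f_S-f_S\|^2=O_p(\lambda^{\theta'})$ for every $0<\theta'<\theta$.*

In particular, the rule $\|\hat f_S\|^2>1/\log(1/\lambda)$ decides consistently whether $\|f_S\|>0$. We do not claim that this estimator attains the minimax rate.

## 5. Examples

**Identical curves.** Let $x_1=x_2$ be a Brownian bridge, so that $a_1=a_2=2$. Theorem 3 gives the rate $n^{-1/4+o(1)}$ for the interaction, as it does for two independent bridges. If both curves are replaced by a fixed finite number of their principal components, Theorem 1 shows that the interaction is no longer identifiable.

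**A curve and its smoothed version.** Take $q=2$, $p=1$ and $a_2=a_1+2\alpha$ with $\alpha\ge0$. Then $x_2$ is obtained from $x_1$ by a filter with gains proportional to $k^{-\alpha}$, and

$$\theta_*=\frac{1-4\alpha}{2a_1}.$$

The rate is polynomial for $\alpha<1/4$. At $\alpha=1/4$ the interaction is identifiable, but the risk decays no faster than $n^{-o(1)}$. For $\alpha>1/4$ it is not identifiable.

**Nonsingular score correlation.** If $r_1,\dots,r_q$ are linearly independent, then $\beta_j=a_j$ and $\theta_*=1/(2\max_ja_j)$. The smoothest covariate determines the exponent.

## 6. Conclusions

For Gaussian functional covariates with a common power decay of eigenvalues, the components of the Gaussian kernel ANOVA model have the same minimax exponent under every dependence structure, for almost every choice of units. Exact collinearity destroys the highest-order interaction only when the linear relation is of Schatten 4-class.

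These conclusions rely on $f\in\mathcal H$ and on fully observed curves. Under collinearity, an interaction has no meaning apart from the model, and it is recovered from the behavior of $f$ along many low-variance directions. We have not determined the $n^{o(1)}$ factors. Nor have we closed the gap in Theorem 2(b) at exceptional units, except for aligned designs.

## Appendix A. Cited Results

**Feldman–Hájek theorem** [16]. Let $\Gamma$ be positive, injective and of trace class, and let $0\le A\le I$. The measures $N(0,\Gamma)$ and $N(0,\Gamma^{1/2}(I-A)\Gamma^{1/2})$ are equivalent if $A$ is Hilbert–Schmidt with $\|A\|_{\rm op}<1$. Otherwise they are singular.

**Dyson's lemma** ([14], Theorem 0.4). Let $m_1\ge\dots\ge m_N$, and let $F\ne0$ be a complex polynomial of degree at most $m_b$ in its $b$th variable. Take $M\ge2$ points of $\mathbb C^N$, any two of which differ in every coordinate. If $F$ has index at least $s_i$ at the $i$th point, then

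$$\sum_{i=1}^M\operatorname{Vol}\Big\{y\in[0,1]^N:\sum_by_b\le s_i\Big\}\le\prod_{b=1}^N\Big(1+(M-2)\sum_{b'>b}\frac{m_{b'}}{m_b}\Big). \tag{A1}$$

**Gaussian chaos** [17]. Each $L^s$ norm of a quadratic polynomial in Gaussian variables is at most $C_s$ times its $L^2$ norm. The operator $\mathcal L_Q$ maps the chaos of order $k+2$ to that of order $k$, with norm at most $(k+2)\|Q\|_2$. If a smooth $g$ has chaos components $g^{(k)}$, then

$$\sum_{k_1,\dots,k_s}\|\partial_{k_1}\cdots\partial_{k_s}g\|^2=\sum_{k\ge s}\frac{k!}{(k-s)!}\|g^{(k)}\|^2. \tag{A2}$$

**Mercer expansion** ([18], Section 4.3.1). Let $\Lambda$ be a positive diagonal $d\times d$ matrix. Put $\Sigma=(I+4\Lambda)^{1/2}$ and $W=(\Sigma-I)(\Sigma+I)^{-1}$. Under $N(0,I_d)$, the kernel $\exp\{-(\xi-\xi')^\top\Lambda(\xi-\xi')/2\}$ has eigenvalues and orthonormal eigenbasis

$$\kappa_\alpha=\det(I-W)\prod_kW_{kk}^{\alpha_k},\qquad
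\psi_\alpha(\xi)=(\det\Sigma)^{1/4}e^{-\xi^\top(\Sigma-I)\xi/4}H_\alpha(\Sigma^{1/2}\xi). \tag{A3}$$

The normalized Hermite polynomials $H_\alpha$ satisfy $\sum_\alpha H_\alpha(y)w^\alpha/\sqrt{\alpha!}=e^{w^\top y-|w|^2/2}$.

## Appendix B. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Choose $N\ge2$ with $K^{-1/N}>\rho$. Then choose $\rho'<1$ slightly above $K^{-1/N}$, so that

$$0<\eta:=K\rho'^N-1<(\rho'-\rho)^N.$$

Let $m_b=m^{N+1-b}$, where the integer $m$ will be large in terms of $K,N,\rho,\rho'$ only. Take complex points $P_1,\dots,P_K$, any two of which differ in every coordinate. Define

$$\mathcal J_sF=\big(\partial^\alpha F(P_i)\big)_{i\le K,\ |\alpha|_m<s},\qquad F\in\mathcal P.$$

*Step 1: $\mathcal J_{\rho'}$ is injective.* Suppose that $F\ne0$ lies in its kernel. Choose $c_b$ different from every $P_{ib}$, and put

$$\tilde F(y)=\prod_by_b^{m_b}\cdot F(c_1+1/y_1,\dots,c_N+1/y_N).$$

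This polynomial has degree at most $m_b$ in $y_b$. It has index at least $\rho'$ at the images of the $P_i$. Since $\mathcal P$ is translation invariant, it also has index at least $N-1$ at the origin. Any two of these $K+1$ points differ in every coordinate. The left side of (A1) is then

$$K\rho'^N/N!+1-1/N!=1+\eta/N!,$$

while the right side tends to $1$ as $m\to\infty$. This is a contradiction for large $m$.

*Step 2: $\mathcal J_\rho$ is surjective.* Put $Y=\prod_bm_b/N!$. For fixed $s>0$, the number of $\alpha$ with $|\alpha|_m<s$, or with $|\alpha|_m\le s$, is $(s^N+o(1))Y$. By Step 1, the cokernel of $\mathcal J_{\rho'}$ has dimension $(\eta+o(1))Y$.

Suppose that $\mathcal J_\rho$ is not surjective. Then there are polynomials $p_i$, not all zero and involving only $|\alpha|_m<\rho$, such that

$$\sum_i\big(p_i(\partial)F\big)(P_i)=0\qquad\text{for all }F\in\mathcal P.$$

The space $\mathcal P$ is closed under differentiation. So the operators $\partial^\beta p_i(\partial)$ satisfy the same relation for every $\beta$ with $|\beta|_m\le\rho'-\rho$. These relations are linearly independent, and each annihilates the range of $\mathcal J_{\rho'}$. There are $((\rho'-\rho)^N+o(1))Y$ of them, which exceeds the dimension of the cokernel for large $m$.

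*Step 3: coefficients.* Fix such an $m$. The maximal minors of $\mathcal J_\rho$ are polynomials in the $P_{ib}$. By Step 2, they have no common zero outside the zero set of

$$\mathcal D=\prod_b\prod_{i<i'}(P_{ib}-P_{i'b}).$$

By the Nullstellensatz, a power of $\mathcal D$ lies in the ideal they generate. On a bounded set, some minor therefore has modulus at least $c\delta^r$, for a fixed $r$. Cramer's rule gives $F$. ∎

**Proof of Lemma 2.** Group together the subsets $U$ whose values $\nu_{\ell,U}$ eventually coincide. There are $K\ge2$ groups, and $S$ forms a group by itself. Take $N,m_1,\dots,m_N$ from Lemma 1, and put

$$\ell_b=\lceil L/m_b\rceil,\qquad P_U=(\nu_{\ell_b,U})_{b\le N}.$$

For large $L$, Lemma 1 applies with $\delta=cL^{-2}$. It gives $F_L\in\mathcal P$, with coefficients at most $CL^C$, such that $F_L-\mathbf 1\{U=S\}$ has index at least $\rho$ at $P_U$. Define

$$D_L=F_L(\mathcal L_{Q_{\ell_1}},\dots,\mathcal L_{Q_{\ell_N}}).$$

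Write $\tau_b=z^\top Q_{\ell_b}z$. By (Q1), each $L^s(\gamma_U)$ norm of $\tau_b-\nu_{\ell_b,U}$ is at most $C_s2^{-\theta\ell_b/2}$. Taylor expansion at $P_U$ gives

$$F_L(\tau)-\mathbf 1\{U=S\}=\sum_{\rho\le|\alpha|_m\le1}c_\alpha\prod_b(\tau_b-\nu_{\ell_b,U})^{\alpha_b},\qquad|c_\alpha|\le CL^C.$$

Every term has $\sum_b\alpha_b\ell_b\ge\rho L$. By Hölder's inequality, the sum has $L^2(\gamma_U)$ norm at most $CL^C2^{-\rho\theta L/2}$. Applying (4) to each $f_U$ proves the first bound in (6).

Every monomial of $F_L$ has bounded degree and satisfies $\sum_b\alpha_b\ell_b\le L+C$. By Appendix A, the corresponding operator, followed by $\Pi_J$, has $L^2$ norm at most

$$CJ^C\prod_b\|Q_{\ell_b}\|_2^{\alpha_b}\le CJ^C2^{(1-\theta)L/2}.$$

This proves the second bound. ∎

**Proof of Lemma 3.** By (4), the left side of (A2) for $g=f_S$ is at most $C\|f\|^2_{\mathcal H}\int\|z\|^{2s}\gamma_S(dz)$. Hence, for every $s$,

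$$\|(I-\Pi_J)f_S\|^2\le C_sJ^{-s}\|f\|_{\mathcal H}^2. \tag{A4}$$

If a linear map $A$ satisfies $\sup|Af|\le\delta\|f\|_{\mathcal H}$, then $\sum_k(Av_k)^2\le\delta^2$ pointwise for any orthonormal basis $(v_k)$ of $\mathcal H$. Its Hilbert–Schmidt norm into $L^2(dt\otimes\mu)$ is therefore at most $\delta$. So (6) gives

$$\|\Delta_L\|_2\le\delta_L:=CL^C2^{-\rho\theta L/2},\qquad\|\eta_{L,k}\|\le b_L:=C(LJ)^C2^{(1-\theta)L/2}.$$

Let $\|f\|_{\mathcal H}\le1$. Each coefficient in (7) is unbiased for $\langle\Delta_Lf,e_{L,k}\rangle$. Since $E(\int y_i^2\,dt\mid\boldsymbol x_i)\le C$, the Cauchy–Schwarz inequality bounds its variance by $Cb_L^2/n$. The square of singular value number $M+1$ of $\Delta_L$ is at most $\delta_L^2/(M+1)$.

Take $M_L=\lfloor\sqrt n\,\delta_L/b_L\rfloor$, or the rank of $\Delta_L$ if that is smaller. Level $L$ of (7) then estimates $\Delta_Lf$ with mean squared error at most

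$$C\delta_Lb_Ln^{-1/2}\le C(LJ)^C2^{(1-\theta-\rho\theta)L/2}n^{-1/2}\le C(J\log n)^Cn^{-\rho\theta}.$$

The last step uses $\theta<1/2$ and $2^L\le2n$.

The $\Delta_Lf$ sum to $\Pi_JD_{\lceil\log_2n\rceil}f$. By (6), the squared distance from this sum to $\Pi_Jf_S$ is at most $C(\log n)^Cn^{-\rho\theta}$. Take $J=\lceil n^\varepsilon\rceil$ and use (A4) with $s\ge1/\varepsilon$. The total risk is $O(n^{-\rho\theta+C\varepsilon})$, where $C$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ and then $\rho\to1$ proves the risk bound.

For (8), let $\|f\|_{\mathcal H}=1$ and $\|f\|\le\eta$ with $\eta>0$ small. Take $L=\lceil2\log_2(1/\eta)\rceil$ and $J=\lceil\eta^{-\varepsilon}\rceil$. Then (6) and (A4) give

$$\|f_S\|\le C(LJ)^C(\eta^{\rho\theta}+\eta^{\theta})+C_\varepsilon\,\eta .$$

This is at most $C\eta^{\theta'}$ for $\rho$ near $1$ and $\varepsilon$ small. When $\|f\|$ is bounded away from zero, (8) is immediate. ∎

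## Appendix C. A Lower Bound for Any Gaussian Design

**Lemma 4.** *Let $0<s<1$, and suppose that $\Gamma^{-s/2}\Gamma_j\Gamma^{-s/2}$ is Hilbert–Schmidt. Put $\phi=\mathcal K_{[q]\setminus j}(0,\cdot)$ and $\delta=cn^{(s-1)/2}$, with $c$ small. Then there is $g\in\mathcal G_{[q]}$ such that $f=\delta(g-\phi)$ satisfies $\|f\|_{\mathcal H}\le1$ and $\|f\|^2\le1/n$. Consequently, $\mathcal R_n([q])\ge c'n^{s-1}$ for large $n$.*

**Proof.** Choose coordinates in which $\Gamma$ is diagonal with decreasing entries, and keep the first $d$ of them. Let $\Lambda$ and $\Delta$ be the leading blocks of $\Gamma$ and $\Gamma_j$. Then $0\le\Delta\le\Lambda$ and $\phi=\exp\{-\xi^\top(\Lambda-\Delta)\xi/2\}$.

Use the notation of (A3), and put $G=(I+\Sigma)^2/4$. Then $G-\Lambda=(I+\Sigma)/2$ and $G^{-1}\Lambda=W$. Let $c_\alpha$ be the coefficient of $\phi$ on $\psi_\alpha$. A Gaussian integral gives

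$$\sum_\alpha c_\alpha\frac{w^\alpha}{\sqrt{\alpha!}}=c_0\,e^{w^\top Zw/2},\qquad Z=\Sigma^{1/2}(G-\Delta)^{-1}\Sigma^{1/2}-I,\qquad|c_0|\le1 .$$

The matrix $Z$ increases with $\Delta$. It equals $-W^2$ at $\Delta=0$ and $W$ at $\Delta=\Lambda$. Hence $Z_s=W^{-s/2}ZW^{-s/2}$ has operator norm at most $W_{11}^{1-s}<1$.

Since $G^{-1/2}\Delta G^{-1/2}\le W$, we also have

$$0\le Z+W^2\le(1-W_{11})^{-1}\,\Sigma^{1/2}G^{-1}\Delta G^{-1}\Sigma^{1/2}.$$

The Hilbert–Schmidt norm is monotone on positive matrices, and $W_{kk}\asymp\Lambda_{kk}$. Therefore

$$\|Z_s\|_2\le\|W^{2-s}\|_2+C\|\Lambda^{-s/2}\Delta\Lambda^{-s/2}\|_2\le C,$$

uniformly in $d$.

For a real symmetric $Z_s$ of norm less than one, the squared coefficients of $e^{w^\top Z_sw/2}$ in the basis $w^\alpha/\sqrt{\alpha!}$ sum to $\det(I-Z_s^2)^{-1/2}$. This follows by diagonalizing $Z_s$, because the sum is rotation invariant. Thus

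$$\sum_\alpha c_\alpha^2\kappa_\alpha^{-s}=c_0^2\det(I-W)^{-s}\det(I-Z_s^2)^{-1/2}\le M,$$

with $M$ independent of $d$.

Let $g=\sum_{\kappa_\alpha\ge1/n}c_\alpha\psi_\alpha$. Its squared RKHS norm is at most $Mn^{1-s}$, and its squared $L^2$ distance from $\phi$ on $\mathbb R^d$ is at most $Mn^{-s}$. Extend $g$ to an element of $\mathcal G_{[q]}$ with the same norm. Both $g$ and $\phi$ are Lipschitz, with constants bounded by their RKHS norms. Taking $d$ large for the given $n$ therefore gives $\|g-\phi\|^2\le2Mn^{-s}$ under $\mu$. This proves the two bounds on $f$.

For large $n$, $\|f_{[q]}\|\ge\delta\|\phi\|/2$. Take covariates that are constant in time, and $\epsilon_i(t)\equiv\sigma\zeta_i$ with independent standard normal $\zeta_i$. The Kullback–Leibler divergence between the samples under $f$ and under $0$ is at most $1/(2\sigma^2)$. The two-point bound ([19], Theorem 2.2) completes the proof. ∎

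## Appendix D. Proofs of Theorems 2–4

**Proof of Theorem 2.** *Lower bounds.* Rescaling preserves the hypothesis, so take $h=(1,\dots,1)$. Apply Lemma 4 to the single covariate $x_1$. Its hypothesis holds whenever $1-s>1/(2a)$, and it gives a function $\delta(g(u_1)-1)$.

Multiply this function by $\mathcal K_{S\setminus1}(0,\cdot)$, which is bounded by one and has unit RKHS norm. The product $f$ satisfies $\|f\|_{\mathcal H}\le1$ and $\|f\|^2\le1/n$. It has two components, indexed by $S\cup\{1\}$ and $S\setminus\{1\}$, and each has $L^2$ norm at least $c\delta$. One of them is $f_S$. The two-point bound gives $\mathcal R_n(S)\ge cn^{s-1}$.

*The matrices $Q$.* Take $\Gamma$ diagonal, with decreasing entries $\omega_k$. By Weyl's inequalities, $\omega_k\asymp k^{-a}$. Define

$$Q^{(d)}=\frac1d\sum_{k\le d}\omega_k^{-1}e_ke_k^\top .$$

Then $\|\Gamma^{1/2}Q^{(d)}\Gamma^{1/2}\|_2^2=1/d$ and $\|Q^{(d)}\|_2^2\le Cd^{2a-1}$. We claim that, for large $d$,

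$$c\le\operatorname{tr}(Q^{(d)}\Gamma_j)\le1\qquad\text{for every }j. \tag{A5}$$

The upper bound follows from $\Gamma_j\le\Gamma$. For the lower bound, let $r=\lfloor\varepsilon d\rfloor$. Fix $\varepsilon$ so small that the $2r$th eigenvalue of $\Gamma_j$ is at least $2\omega_d$. Let $P_1,P_2,P_3$ project onto the coordinates $k\le r$, $r<k\le d$ and $k>d$, and write

$$\Gamma_j=\sum_{i=1}^3\Gamma_j^{1/2}P_i\Gamma_j^{1/2}.$$

The first term has rank at most $r$, and the third has norm at most $\omega_d$. By Weyl's inequalities, the second has at least $r$ eigenvalues not below $\omega_d$. Hence $\operatorname{tr}(P_2\Gamma_j)\ge r\omega_d$, and

$$\operatorname{tr}(Q^{(d)}\Gamma_j)\ge\frac{r\,\omega_d}{d\,\omega_r}\ge c .$$

*Part (a).* Put $\theta=1/(2a)$ and $Q_\ell=Q^{(d)}$ with $d=\lceil2^{\theta\ell}\rceil$. Rescaling replaces $\Gamma_j$ by $h_j\Gamma_j$, so (Q1) holds for every $h$. For $U\ne U'$, the difference $\nu_{\ell,U}-\nu_{\ell,U'}$ is a linear form in $h$. By (A5), one of its coefficients has modulus at least $c$.

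In any bounded box, the set of $h$ where this form has modulus below $\ell^{-2}$ therefore has measure $O(\ell^{-2})$. By the Borel–Cantelli lemma, (Q2) holds for almost every $h$ and all $S$. Lemmas 2 and 3 give the upper bound.

*Part (b).* Take $h=(1,\dots,1)$ again. Put $\theta=\{1+(2^q-1)(2a-1)\}^{-1}$, $d=\lceil2^{\theta L}\rceil$ and $\nu_U=\operatorname{tr}(Q^{(d)}\Gamma_U)$. Define

$$D_L=\prod_{U\ne[q]}\frac{\mathcal L_{Q^{(d)}}-\nu_U}{1-\nu_U}.$$

By (A5), the denominators are at least $c$. The polynomial equals $1$ at $\nu_{[q]}=1$ and vanishes at the other $\nu_U$. As in the proof of Lemma 2, the approximation error is $O(d^{-1/2})$, and $\Pi_JD_L$ has $L^2$ norm $O(J^Cd^{(2^q-1)(a-1/2)})$. Thus (6) holds, and Lemma 3 applies. ∎

**Proof of Theorem 3.** Under (9), $\Gamma_j$ and $\Gamma$ are block diagonal, with $k$th blocks $k^{-a_j}r_jr_j^\top$ and $\Gamma^{(k)}=\sum_ik^{-a_i}r_ir_i^\top$.

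By the minimality of $\beta_j$, there is a vector $u_j$ with $u_j^\top r_j=1$ that is orthogonal to every $r_i$ with $a_i<\beta_j$. We have

$$u_j^\top\Gamma^{(k)}u_j\le Ck^{-\beta_j},\qquad r_j^\top(\Gamma^{(k)})^{-1}r_j\asymp k^{\beta_j}. \tag{A6}$$

The first bound is immediate. It gives the lower half of the second by the Cauchy–Schwarz inequality. For the upper half, expand $r_j$ in the $r_i$ with $a_i\le\beta_j$ and use $r_i^\top(\Gamma^{(k)})^{-1}r_i\le k^{a_i}$.

*Identifiability.* The nonzero eigenvalues of $A_j$ are

$$k^{-a_j}r_j^\top(\Gamma^{(k)})^{-1}r_j\asymp k^{\beta_j-a_j}.$$

They are square summable exactly when $a_j-\beta_j>1/2$, that is, when $\theta_j<0$. In that case the remaining $r_i$ span $\mathbb R^p$, so every eigenvalue is below one. The eigenvalues also tend to zero, so $\|A_j\|_{\rm op}<1$. Now use (5).

*Lower bound.* Let $\theta_*\ge0$. By Jensen's inequality and (A6), $r_j^\top(\Gamma^{(k)})^{-s}r_j\le Ck^{s\beta_j}$ for $0<s<1$. Hence

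$$\|\Gamma^{-s/2}\Gamma_j\Gamma^{-s/2}\|_2^2\le C\sum_kk^{2s\beta_j-2a_j},$$

which is finite for $s<1-\theta_j$. Apply Lemma 4 to an index $j$ with $\theta_j=\theta_*$. This also settles the case $\theta_*=0$, since $\mathcal R_n$ is bounded.

*Upper bound.* Let $\theta_*>0$, and note that $\theta_*\le1/(2a_j)<1/2$. Fix $j$ and put $d=\lceil2^{\ell/(2\beta_j)}\rceil$.

The distinct functions among $v\mapsto v^{-a_i}$ are linearly independent on $[1,2]$. Their Gram matrix on the grid $\{k/d:d<k\le2d\}$, normalized by $1/d$, thus converges to a nonsingular matrix. For large $d$, we can therefore choose weights with

$$|w_k|\le Cd^{a_j-1},\qquad\sum_{d<k\le2d}w_kk^{-a_i}=\mathbf 1\{a_i=a_j\}\quad\text{for all }i.$$

Let $Q_{\ell,j}$ have the blocks $w_ku_ju_j^\top$ for $d<k\le2d$, and zero blocks elsewhere. By (A6),

$$\|\Gamma^{1/2}Q_{\ell,j}\Gamma^{1/2}\|_2^2\le Cd^{2a_j-1-2\beta_j}\le C2^{-\theta_j\ell},\qquad
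\|Q_{\ell,j}\|_2^2\le Cd^{2a_j-1}\le C2^{(1-\theta_j)\ell}.$$

Put $Q_\ell=\sum_jQ_{\ell,j}$. Then

$$\operatorname{tr}(Q_\ell\Gamma_i)=\sum_{j:\,a_j=a_i}(u_j^\top r_i)^2\ge1,$$

and this value does not depend on $\ell$. So (Q1) holds with $\theta=\theta_*$, and (Q2) holds with $S=[q]$. Lemmas 2 and 3 finish the proof. ∎

**Proof of Theorem 4.** Put $g=\hat f-f$, and let $\|\cdot\|_n$ be the empirical version of $\|\cdot\|$. The kernel of $\mathcal H$ is bounded. Second-moment bounds for means of independent Hilbert space elements then give, uniformly in $g$,

$$\Big|\frac1n\sum_i\int\epsilon_i(t)\,g(t,\boldsymbol x_i(t,\cdot))\,dt\Big|\le O_p(n^{-1/2})\|g\|_{\mathcal H},\qquad
\big|\|g\|_n^2-\|g\|^2\big|\le O_p(n^{-1/2})\|g\|_{\mathcal H}^2 .$$

The penalty $\Omega$ is a norm equivalent to $\|\cdot\|_{\mathcal H}$. Comparing the criterion at $\hat f$ and at $f$ yields

$$\|g\|_n^2+c\lambda\|g\|_{\mathcal H}\le O_p(n^{-1/2})\|g\|_{\mathcal H}+2\lambda\,\Omega(f).$$

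Since $n\lambda^2\to\infty$, we obtain $\|g\|_{\mathcal H}=O_p(1)$ and $\|g\|^2=O_p(\lambda)$. Every upper bound with a positive exponent in Theorems 2 and 3 was proved through Lemma 3. Hence (8) applies to $g$, which gives the result. ∎
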